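# Limits of Regularization in Score-based Learning of Labeled DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact BIC search over labeled directed acyclic graphs (LDAGs) overfits. Hyttinen et al. (2018) proposed to counter this by mixing the LDAG penalty with the penalty of the unlabeled DAG. We show how far such regularization can go for binary variables. For every fixed positive mixing coefficient, some LDAG with at most three parents per node is alone in its Markov equivalence class and yet optimal for no data set. More generally, a fixed local penalty can be consistent only if it is score equivalent. Among penalties that use only the numbers of parents and parameters of a node, and agree with BIC on unlabeled DAGs, plain BIC is the only consistent one. Even if such a penalty varies with the sample size, it needs $\exp(\Omega(2^n/n^2))$ samples to identify both of two $n$-node networks with $O(n)$ parameters. We then construct a penalty that counts interactions instead of table rows. It is score equivalent, and it is consistent for positive LDAG-faithful distributions. With a heavier weight than that of BIC, it identifies both networks from polynomially many samples.

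**Keywords:** Bayesian networks; context-specific independence; structure learning; consistency; score equivalence; sample complexity.

## 1. Introduction

LDAGs (Pensar et al., 2015) record context-specific independencies (Boutilier et al., 1996) as labels on the edges of a Bayesian network. Labels let a node have many parents at the price of few parameters. This is the attraction of the model class, and it is also why the BIC-optimal LDAG tends to fit noise.

Hyttinen et al. (2018) gave an exact score-based method for LDAGs and observed this overfitting. One of their remedies, the mixed BIC penalty, charges a node partly for its parameters and partly for the rows of its unlabeled table. It is designed to leave the scores of ordinary DAGs unchanged. Their evaluation is empirical, so it remains open whether the mixed score, or even the plain one, converges to the equivalence class that their constraint-based algorithm targets.

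We answer both questions. Under their faithfulness assumption the plain score converges to the right class. The mixed score need not, and it can reverse a linear number of compelled edges. Moreover, for binary variables no other fixed function of the numbers of parents and parameters is consistent if the scores of ordinary DAGs are to be kept. The remedy is to charge only for the interactions among parents that the labels allow.

Section 2 fixes notation, and Section 3 proves consistency for arbitrary categorical variables. Section 4 gives the counterexamples and lower bounds. Section 5 gives a polynomial sample bound, which assumes binary variables, probabilities bounded away from zero, a strong form of faithfulness and a heavier penalty weight. Section 6 discusses related work and Section 7 concludes. Proofs are in Appendix A.

## 2. Scores for Labeled DAGs

Let $\mathcal V$ be a set of $n$ nodes, where $X$ has $r_X\ge2$ values. A *context* $v$ assigns a value to every node, and $v[S]$ is its restriction to $S$. An *$X$-line* consists of the $r_X$ contexts that share an assignment to $\mathcal V\setminus\{X\}$.

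All LDAGs are regular and maximal. The labels on the edges into $Y$ partition the rows of its conditional probability table (CPT) into *parts* that share a distribution. We regard parts as sets of contexts and write $\mathcal P_Y$ for the partition. We use three properties.

* The parents of $Y$ are exactly the nodes on which $\mathcal P_Y$ depends.
* The context-specific DAG $G(v)$ contains $X\to Y$ iff the $X$-line through $v$ meets more than one part of $\mathcal P_Y$.
* Any two contexts in a part are joined by a sequence of lines inside that part.

For binary nodes, the possible partitions are thus the partitions of a hypercube into connected sets.

Let $\mathcal M(G)$ be the set of distributions that $G$ can represent. LDAGs $G$ and $H$ are *(Markov) equivalent* iff $G(v)$ and $H(v)$ have the same skeleton and v-structures for every $v$ (Pensar et al., 2015). An edge is *compelled* if all equivalent LDAGs contain it.

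Given $N$ independent samples, the score of $G$ is $L(G)-\lambda\pi(G)$. Here $L$ is the maximized log-likelihood, $\pi$ is the *penalty* and $\lambda>0$ is the *weight*. The BIC weight is $\lambda=\frac12\log N$. The numbers of parameters with and without labels are

$$d(G)=\sum_Y(r_Y-1)|\mathcal P_Y|,\qquad \bar d(G)=\sum_Y(r_Y-1)\prod_{X\in pa(Y)}r_X .$$

Plain BIC has $\pi=d$. The *mixed penalty* of Hyttinen et al. (2018, Sect. 6) is $(1-b)d+b\bar d$. A penalty is *score equivalent* if it is constant on equivalence classes.

**Definition 1 (Weak faithfulness)** *Nodes $X,Y\notin S$ are linked given $S$ in a DAG if they are adjacent or have a common child in $S$. A positive $P\in\mathcal M(G)$ is weakly faithful to $G$ if $X$ and $Y$ are dependent given $S=v[S]$ whenever they are linked given $S$ in $G(v)$.*

LDAG-faithfulness (Hyttinen et al., 2018, Assumption 1) demands such a dependence for every d-connecting path in $G(v)$, so it implies weak faithfulness for positive $P$. Almost all parameters of any LDAG are weakly faithful (Appendix A).

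Asymptotic statements assume $\lambda\to\infty$ and $\lambda/N\to0$. A penalty is *consistent* if, for every $G$ and every weakly faithful $P$, all optimal LDAGs are equivalent to $G$ with probability tending to one. We use the following standard fact.

> **(A)** With probability tending to one, every optimum has the least penalty among the candidates $H$ with $P\in\mathcal M(H)$, and is one of them.

Indeed, $L(H)$ is within $O_p(1)$ of the log-likelihood of $P$ for these candidates, and falls short of it by order $N$ for the others.

## 3. Consistency under Faithfulness

By (A), we must compare the true LDAG with every other LDAG that represents $P$. LDAG-faithfulness says nothing about nodes that are d-separated in every context, although such nodes can be dependent (Hyttinen et al., 2018, Sect. 3). We therefore cannot assume that a competing model contains the true model. We compare linear spaces attached to the two graphs instead.

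For a function $f$ on contexts and $S\subseteq\mathcal V$, define the mixed difference

$$\delta_Sf(v,w)=\sum_{R\subseteq S}(-1)^{|R|}f\big(w[R],v[\mathcal V\setminus R]\big).$$

**Definition 2 (Interactions)** *Let $\Delta_Y$ consist of the sets $S$ such that $\delta_S\mathbf 1_p$ is not identically zero for some $p\in\mathcal P_Y$. Put*

$$\mathcal K(G)=\{S\cup\{Y\}:Y\in\mathcal V,\ S\in\Delta_Y\},\qquad \kappa(G)=\sum_{U\in\mathcal K(G)}\ \prod_{X\in U}(r_X-1).$$

*The interaction penalty is $(1-b)d+b\kappa$.*

Each $\Delta_Y$ is a family of subsets of $pa(Y)$ and is closed under taking subsets. Thus $\kappa$ is a sum of local terms and $\kappa\le\bar d$, with equality for unlabeled DAGs. For binary nodes, $\Delta_Y$ lists the monomials of the part indicators and their divisors. For example, suppose that $Y$ depends on $X$ when $W=0$ and on $X'$ when $W=1$. This table has 4 parts, 6 interactions and 8 rows.

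Write $G\preceq H$ if $H$ has a topological order with the following property. Whenever $X$ precedes $Y$ and $H(v)$ lacks the edge $X\to Y$, the nodes $X,Y$ are not linked in $G(v)$ given the other predecessors of $Y$.

**Theorem 3** *We have $G\preceq H$ if $\mathcal M(H)$ contains a distribution weakly faithful to $G$, and also if $G$ and $H$ are equivalent. If $G\preceq H$, then $\mathcal K(G)\subseteq\mathcal K(H)$ and $d(G)\le d(H)$, with $d(G)=d(H)$ iff $G$ and $H$ are equivalent.*

**Corollary 4** *For $0\le b<1$ the interaction penalty is score equivalent and consistent. In particular, so is plain BIC. For $0\le b<1$ the mixed penalty is consistent on true LDAGs with at most two parents per node.*

## 4. Limits of Regularization

In this section all nodes are binary. A penalty is *local* if $\pi(G)=\sum_Y\phi(\mathcal P_Y)$, where $\phi$ is a real function that is invariant under renaming nodes. Until Section 4.4, $\phi$ depends on neither $n$ nor $N$.

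### 4.1 Reversible Chains

Let $\mathcal A$ be a nonempty set of parts of $\mathcal P$, and let $X$ be a node on which $\mathcal P$ does not depend. Write $\mathcal P[\mathcal A;X]$ for the partition obtained by splitting each part in $\mathcal A$ according to $X$. The price of this split is

$$D(\mathcal P,\mathcal A)=\phi(\mathcal P[\mathcal A;X])-\phi(\mathcal P).$$

The following construction repeats a difference between two such prices $t$ times, at a cost independent of $t$.

Let $\mathcal P,\mathcal Q$ be partitions over a set $\mathbf W$ of nodes, both containing the parts in $\mathcal A$. Let $\mathcal B$ consist of one part of $\mathcal Q$ outside $\mathcal A$. Let $\mathcal R$ be $\mathcal Q$ with this part split by a new node. Give each node of $\mathbf W$ an unlabeled table with two private root parents. Then add $Y_0$ and the nodes indexed by $i=1,\dots,t$ in Table 1.

| Node | $G_{\rm I}$ | $H_{\rm I}$ | $G_{\rm II}$ | $H_{\rm II}$ |
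|---|---|---|---|---|
| $Y_0$ | root | $\mathcal Q[\mathcal B;Z_1]$ | root | $\mathcal Q[\mathcal B;Z_1]$ |
| $Z_i$ | $\mathcal Q[\mathcal B;Y_{i-1}][\mathcal A;U_i]$ | $\mathcal Q[\mathcal B;Y_i][\mathcal A;U_i]$ | $\mathcal Q[\mathcal B;Y_{i-1}]$ | $\mathcal Q[\mathcal A\cup\mathcal B;Y_i]$ |
| $Y_i$ | $\mathcal Q[\mathcal B;Z_i][\mathcal A;X_i]$ | $\mathcal Q[\mathcal B;Z_{i+1}]$ | $\mathcal Q[\mathcal A\cup\mathcal B;Z_i]$ | $\mathcal Q[\mathcal B;Z_{i+1}][\mathcal A;X_i]$ |
| $X_i$ | $\mathcal P$ | $\mathcal P[\mathcal A;Y_i]$ | $\mathcal P[\mathcal A;Y_i]$ | $\mathcal P$ |
| $U_i$ | single parent $X_i$ | single parent $X_i$ | absent | absent |

Table 1: Partitions of four LDAGs. Splits by the nonexistent node $Z_{t+1}$ are omitted.

In contexts from $\mathcal B$, each $G$ contains the chain $Y_0\to Z_1\to Y_1\to\dots\to Y_t$, and each $H$ contains its reverse. In contexts from $\mathcal A$, the graph $G_{\rm I}$ contains $Y_i\leftarrow X_i\to U_i\to Z_i$, and $G_{\rm II}$ contains $Z_i\to Y_i\to X_i$.

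**Lemma 5** *Each of $G_{\rm I},G_{\rm II}$ is alone in its equivalence class. Moreover $\mathcal M(G_{\rm I})\subseteq\mathcal M(H_{\rm I})$ and $\mathcal M(G_{\rm II})\subseteq\mathcal M(H_{\rm II})$. If $\phi_0$ is the penalty of a root and $\varepsilon=D(\mathcal P,\mathcal A)-D(\mathcal R,\mathcal A)$, then*

$$\pi(H_{\rm I})-\pi(G_{\rm I})=t\varepsilon+\phi(\mathcal Q)-\phi_0,\qquad \pi(H_{\rm II})-\pi(G_{\rm II})=-t\varepsilon+C,$$

*where $C$ does not depend on $t$.*

### 4.2 The Mixed Penalty

Take $\mathbf W=\{W\}$, and let $\mathcal P=\mathcal Q$ have the parts $W=0$ and $W=1$. Put one part in $\mathcal A$ and the other in $\mathcal B$. Call the resulting graph $G_{\rm I}$ by the name $G_t$. It has $4t+4$ nodes, each with at most three parents, and all its edges are compelled.

**Theorem 6** *Consider the mixed penalty with $0<b\le1$, and let $t>1/(2b)$.*

1. *$G_t$ is optimal for no data set and no weight.*
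2. *For every distribution weakly faithful to $G_t$, with probability tending to one, every optimum reverses at least $t-1/(2b)$ edges of $G_t$.*

*Both claims also hold if the search has a parent limit of three or more.*

For $b=1/2$, twelve nodes suffice. No cancellation of parameters is involved, and for $b<1$ the number of parents is the least possible by Corollary 4.

### 4.3 Other Local Penalties

A penalty that is not score equivalent might seem only to express a harmless preference within a class. For LDAGs, any such preference excludes an entire class.

**Theorem 7** *Suppose that a local penalty on binary LDAGs is not score equivalent. Then some binary LDAG is alone in its equivalence class and optimal for no data set and no weight. In particular, the penalty is inconsistent.*

Call a local penalty *count-based* if $\phi=\phi(q,m)$ depends only on the number $q$ of parents and the number $m$ of parts. Call it *calibrated* if $\phi(q,2^q)=2^q$, so that unlabeled DAGs keep their usual penalty. The mixed penalty has both properties.

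**Corollary 8** *The only consistent calibrated count-based penalty on binary LDAGs is plain BIC, $\phi(q,m)=m$.*

### 4.4 A Lower Bound on the Sample Size

One can regain consistency by letting $\phi$ vary with $N$, for example by letting $b$ decay quickly. The next theorem covers all such count-based schemes.

Let $M=2^s$ and $n=M+s+1$. The *multiplexer* has roots $A_1,\dots,A_s$, forming an address $A$, and one root $X_j$ for each address $j$. Their common child $Z$ has the $2M$ parts $\{A=j,\ X_j=x\}$. This LDAG has fewer than $3n$ parameters. It is alone in its class, because each edge belongs to a v-structure in some context.

**Theorem 9** *Let $s\ge3$. Consider a count-based score whose $\phi$ and $\lambda$ may depend arbitrarily on $n$ and $N$. Suppose that the multiplexer is the unique optimum for at least one data set of size $N$.*

1. *Then $N\ge2^{n-1}$.*
2. *Suppose also that $\phi$ is calibrated, and that the empty graph is optimal with probability at least $1/2$ on $N$ samples of $n$ independent fair coins. Then $\lambda>2^{n-10}/n^2$. With the BIC weight, this means that $N>\exp(2^{n-9}/n^2)$.*

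Hyttinen et al. (2018) also propose *strong score pruning*. It discards a parent set whose score beats that of a subset by less than a threshold of order $\log N$. Combined with plain BIC, it is consistent: by weak faithfulness, each true parent set beats its proper subsets by order $N$, so it survives. However, the proof of part 1 exhibits a tie on one parent set, so no pruning of parent sets avoids that exponential bound.

## 5. Polynomial Sample Size with the Interaction Penalty

The interaction penalty is calibrated and local, but not count-based, so Theorem 9 does not apply to it. Its sample size is governed by $\kappa$, regardless of the number of parents.

**Theorem 10** *Let $G$ be a binary LDAG with $K=\kappa(G)$, and let $P\in\mathcal M(G)$ have all CPT entries at least $\eta>0$. With values coded as $0,1$, suppose for some $0<\tau\le1$ that*

$$|\operatorname{Cov}(X,Y\mid S=v[S])|\ge\tau$$

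*whenever $X,Y$ are linked given $S$ in $G(v)$. Use the penalty $(d+\kappa)/2$ and search over all binary LDAGs on $\mathcal V$. If $0<\gamma<1$ and*

$$12K\log\frac{8n(N+1)^2}{\gamma}\ \le\ \lambda\ \le\ \frac{N\tau^2\eta^{10\log_2(2K)}}{16K},$$

*then with probability at least $1-\gamma$ all optima are equivalent to $G$.*

For fixed $\eta$, the weight $\lambda=\sqrt N$ meets these conditions once $N$ exceeds a polynomial in $K$, $1/\tau$ and $\log(1/\gamma)$.

**Corollary 11** *For each $s\ge3$ there is a distribution in the multiplexer model with the following property. Once $N$ exceeds a fixed polynomial in $n$, the penalty $(d+\kappa)/2$ with weight $\sqrt N$ identifies the multiplexer from this distribution, and the empty graph from fair coins, each with probability at least $0.99$.*

By Theorem 9, a count-based score needs exponentially many samples for the same task, whatever its weight.

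## 6. Related Work

BIC asymptotically selects a correct model of least dimension (Haughton, 1988). Görgen et al. (2022) justify BIC for staged trees, and Duarte and Solus (2021) prove local consistency for CStrees. What Theorem 3 adds is that, under faithfulness, the LDAGs of least dimension form exactly the true class. The DAG analogue follows from Chickering (2002); see also Lam (2023). Pensar et al. (2021) prove a consistency result for undirected context-specific models. Weak faithfulness is modeled on the restricted faithfulness conditions of Ramsey et al. (2006).

For an unlabeled DAG, $\mathcal K(G)$ is the support of the characteristic imset (Hemmecke et al., 2012), together with the singletons. Our linear spaces are analogues of the tangent spaces that Evans (2020) uses in model selection. The edge reversals in the proof of Theorem 7 adapt those of Chickering (1995).

Description lengths and priors have long been used to regularize local structure (Friedman and Goldszmidt, 1998; Pensar et al., 2015). Those that use more than the two counts are outside the scope of Theorem 9. Brenner and Sontag (2013) obtain polynomial sample bounds for DAGs of bounded in-degree under an edge strength assumption. The proof of Theorem 10 uses the likelihood argument of Barron and Cover (1991), and a lemma on low-degree polynomials familiar from Nisan and Szegedy (1994).

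## 7. Conclusion

For binary LDAGs, a fixed penalty based on counting parents and parameters cannot depart from BIC on labeled tables alone without losing consistency. Replacing rows by interactions restores consistency, and it changes the mixed penalty only on tables that lack the interaction of all their parents. Our finite-sample guarantee uses a heavier weight than BIC, and at the BIC weight we prove only consistency. The guarantee concerns samples and gives no efficient search algorithm.

## Appendix A. Proofs

**Almost all parameters are weakly faithful.** Each required dependence says that some $2\times2$ minor, a polynomial in the parameters, is nonzero. It suffices to give one parameter choice for each dependence. Fix all nodes not mentioned below at their values in $v$.

If $G(v)$ has $X\to Y$, make $X$ uniform. Make $Y$ deterministic, with $Y=v[Y]$ exactly on the part containing $v$. Then $Y$ is a nonconstant function of $X$.

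If $G(v)$ has $X\to Z\leftarrow Y$ with $Z\in S$, make $X,Y$ independent and uniform. Let $Z=v[Z]$ exactly outside the part containing $v$. Given $S=v[S]$, the values $v[X]$ and $v[Y]$ are each possible but never occur together. ■

**Proof of Theorem 3** Order $H$ topologically. Let $X$ precede $Y$, let $S$ be the other predecessors of $Y$, and suppose that $H(v)$ lacks $X\to Y$. Every distribution in $\mathcal M(H)$ makes $X,Y$ independent given $S=v[S]$. Also, $S$ d-separates them in $H(v)$. These two facts give the two sufficient conditions for $G\preceq H$.

*The spaces.* For a context $v$, let $T_v(G)$ be the space of functions

$$F(x)=\sum_Y\sum_{p\in\mathcal P_Y}g_{Y,p}(x[Y])\,\mathbf 1_p(x),\qquad g_{Y,p}(v[Y])=0 .$$

This representation is unique. Suppose that $F=0$, and let $Y$ be the last node with a nonzero term. The terms of the other nodes do not depend on $x[Y]$. Subtracting the value at $x[Y]=v[Y]$ shows that the terms of $Y$ vanish too. Hence $\dim T_v(G)=d(G)$.

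If $Y$ is the last node of $U$ in a topological order of $G$, then

$$\delta_UF(v,w)=-\sum_{p\in\mathcal P_Y}g_{Y,p}(w[Y])\,\delta_{U\setminus\{Y\}}\mathbf 1_p(v,w).\tag{1}$$

This holds because the terms of nodes outside $U$ vanish at all points involved, and the terms of the other nodes of $U$ do not depend on $Y$.

*Inclusion.* Suppose that $G\preceq H$. We show that $T_v(G)\subseteq T_v(H)$. It suffices to treat $F(x)=g(x[Z])\mathbf 1_p(x)$, where $p$ is a part of $Z$ in $G$ and $g(v[Z])=0$.

Let $F^j(x)$ be $F$ evaluated after resetting all but the first $j$ nodes of $H$ to their values in $v$. Then $F^0=0$ and $F=\sum_j(F^j-F^{j-1})$. Let $Y$ be the $j$th node. The difference $F^j-F^{j-1}$ ignores later nodes and vanishes when $x[Y]=v[Y]$. It lies in $T_v(H)$ if it is constant on every $X$-line on which $H$ lacks $X\to Y$, for each $X$ preceding $Y$.

Fix such a line. It fixes the values of the other predecessors $S$ of $Y$. Consider the plane on which $S$ has these values, the later nodes agree with $v$, and $X,Y$ vary. At no context $u$ of this plane are $X,Y$ linked given $S$ in $G(u)$. The restriction $f$ of $F$ to the plane depends on at most one of $X,Y$, by the following cases.

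* If $Z$ comes after $Y$ in $H$, then $f=0$.
* If $Z=Y$, then $G$ lacks $X\to Y$ throughout the plane, so $f$ ignores $X$. If $Z=X$, then likewise $f$ ignores $Y$.
* If $Z\in S$ and $f$ depends on both, then some $X$-line and some $Y$-line of the plane each meet several parts of $Z$. At their crossing, $G$ has $X\to Z\leftarrow Y$, a contradiction.

Thus $f(x,y)-f(x,v[Y])$ does not depend on $x$, as required. It follows that $d(G)\le d(H)$. By (1), $U\in\mathcal K(G)$ iff $\delta_UF(v,w)\ne0$ for some $v,w$ and $F\in T_v(G)$. Hence $\mathcal K(G)\subseteq\mathcal K(H)$.

*Equality.* Equivalent graphs satisfy $\preceq$ in both directions, so they have equal $d$. Conversely, if $d(G)=d(H)$, then $T_v(G)=T_v(H)$ for all $v$. We show that these spaces determine the equivalence class.

By (1), $X,Y$ are adjacent in $G(v)$ iff $\delta_{\{X,Y\}}F(v,w)\neq0$ for some $w$ and $F\in T_v(G)$.

Now let $X-Z-Y$ be unshielded in $G(v)$, and let $v'$ differ from $v$ exactly at $Z$. For $F\in T_{v'}(G)$, only the terms of $X,Y,Z$ are nonzero on the $XY$-plane through $v$. Those of $X$ and $Y$ contribute nothing to $\delta_{\{X,Y\}}F(v,w)$, since $X,Y$ are nonadjacent in $G(v)$. Therefore

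$$\delta_{\{X,Y\}}F(v,w)=\sum_{p\in\mathcal P_Z}g_{Z,p}(v[Z])\,\delta_{\{X,Y\}}\mathbf 1_p(v,w).$$

If $Z$ is not a collider, then $X$ or $Y$ is a child of $Z$, and this sum is always zero. If $Z$ is a collider, let $p$ contain $v$. Choose $w$ so that changing $X$ alone, or $Y$ alone, leaves $p$. Then $\delta_{\{X,Y\}}\mathbf 1_p(v,w)\in\{1,2\}$, and the sum can be made nonzero. So the spaces also determine the v-structures. ■

**Proof of Corollary 4** Theorem 3 gives score equivalence. It also shows that every $H$ that represents $P$ and is not equivalent to $G$ has $d(H)>d(G)$ and $\kappa(H)\ge\kappa(G)$. Now apply (A).

A node with two parents has a context in which both edges are present, by the crossing argument above. The part containing this context has the interaction of both parents. So with at most two parents per node, $\bar d(G)=\kappa(G)\le\kappa(H)\le\bar d(H)$, and (A) applies again. ■

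**Proof of Lemma 5** We use acyclicity and two rules. The edges of a v-structure in some $G(v)$ are compelled. If $V\to V'$ is compelled and some $G(v)$ contains $V\to V'\to V''$ with $V,V''$ nonadjacent, then $V'\to V''$ is compelled.

The edges into $\mathbf W$ form v-structures, so the second rule compels all edges out of $\mathbf W$. Some context in $\mathcal B$ leaves that part when a node $W\in\mathbf W$ is flipped. In this context $Y_0\to Z_1\leftarrow W$ is a v-structure. The second rule then compels the whole chain.

In $G_{\rm II}$, the second rule also compels $Y_i\to X_i$, using a context in $\mathcal A$.

In $G_{\rm I}$, the partition $\mathcal P$ has at least two parts, so $X_i$ has a parent in $\mathbf W$. The second rule compels $X_i\to U_i$, and then $U_i\to Z_i$. The path $X_i\to U_i\to Z_i\to Y_i$ compels $X_i\to Y_i$.

Thus all edges are compelled. The skeletons of the context-specific DAGs then determine the labels, so both classes are singletons.

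For the inclusions, condition on $\mathbf W$. On $\mathcal B$, rewrite the Markov chain $Y_0,Z_1,\dots,Y_t$ in the reverse direction. On each part in $\mathcal A$, do the same for the chains $X_i\to Y_i$ in $G_{\rm I}$, or $Z_i\to Y_i\to X_i$ in $G_{\rm II}$. The original parameters are constant on the part in question, so the new ones are too. Keep all other conditional probabilities. The result respects the partitions of the corresponding $H$.

The penalty formulas follow by summing the columns of Table 1, using that a split of $\mathcal Q$ on both $\mathcal B$ and $\mathcal A$ by separate nodes has penalty $\phi(\mathcal R)+D(\mathcal R,\mathcal A)$. ■

**Proof of Theorem 6** Here $\phi_0=1$ and $\phi(\mathcal Q)=2$. A single split has penalty $3+b$, and a double split has penalty $4+4b$. So $\varepsilon=(1+b)-(1+3b)=-2b$, and

$$\pi(H_{\rm I})=\pi(G_t)+1-2bt<\pi(G_t).$$

Also $L(H_{\rm I})\ge L(G_t)$ on all data, and $H_{\rm I}$ has at most three parents per node. This proves part 1.

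For part 2, by (A) and Theorem 3 it suffices to consider $H$ with $G_t\preceq H$ and $\pi(H)\le\pi(H_{\rm I})$. Put $\mathcal C=\{S\cup\{Y\}:Y\in\mathcal V,\ S\subseteq pa_H(Y)\}$. Then $|\mathcal C|=\bar d(H)$ and $\mathcal C\supseteq\mathcal K(H)\supseteq\mathcal K(G_t)$. In particular, $H$ contains every edge of $G_t$ in some direction. Let $\rho$ be the number that it reverses.

Each of the $2t$ nodes $O\in\{Y_i,Z_i:i\ge1\}$ has parents $W,I,I'$ in $G_t$, and has 6 interactions. The missing sets are $\{I,I',O\}$ and $\{W,I,I',O\}$. All other nodes have at most two parents, so $\bar d(G_t)=\kappa(G_t)+4t$.

At least $2t-\rho$ of these nodes keep both $I\to O$ and $I'\to O$ in $H$. For each of them, $\{I,I',O\}\in\mathcal C$. Moreover, $\{W,I,O\}$ and $\{W,I',O\}$ belong to $\mathcal K(G_t)\subseteq\mathcal C$. So whichever of $W,O$ is later in $H$ has the other three nodes as parents, and $\{W,I,I',O\}\in\mathcal C$. Therefore

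$$\bar d(H)\ge\kappa(G_t)+2(2t-\rho)=\bar d(G_t)-2\rho .$$

Since $d(H)\ge d(G_t)$, we obtain $-2b\rho\le\pi(H)-\pi(G_t)\le1-2bt$. ■

**Proof of Theorem 7** Assume that no LDAG as in the statement exists. Then $\varepsilon=0$ in Lemma 5. Otherwise, for large $t$, one of the two graphs $H$ would have a smaller penalty than its $G$ and no smaller likelihood. So $D(\mathcal P,\mathcal A)=D(\mathcal R,\mathcal A)$. The same holds with $\mathcal Q$ in place of $\mathcal P$, and hence

$$D(\mathcal P,\mathcal A)=D(\mathcal Q,\mathcal A)\quad\text{whenever }\mathcal A\subseteq\mathcal P\cap\mathcal Q.\tag{2}$$

If $\mathcal A$ covers all contexts, the construction is unavailable, but then $\mathcal P=\mathcal Q$ and (2) is trivial.

It remains to deduce score equivalence. Let $G\ne H$ be equivalent, and order $G$ topologically. Let $Y$ be the first node with an incoming edge that $H$ reverses. Let $X$ be the last parent of $Y$ whose edge is reversed. No other directed path leads from $X$ to $Y$ in $G$, since $H$ would keep all its edges and so contain a cycle.

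Let $\Omega$ be the set of contexts $v$ for which $G(v)$ contains $X\to Y$. For $v\in\Omega$, the nodes $X$ and $Y$ have the same parents in $G(v)$, apart from $X$ itself:

* If $U\to X$, then $H(v)$ has $U\to X\leftarrow Y$. This is not a v-structure of $G(v)$, so $U$ is adjacent to $Y$, and $U\to Y$.
* If $U\to Y$ with $U\neq X$, then $U\to Y\leftarrow X$ is not a v-structure of $H(v)$, so $U$ is adjacent to $X$. The edge $X\to U$ would give a second path, so $U\to X$.

Thus, from a context in $\Omega$, flipping $U\notin\{X,Y\}$ stays in the same part of $\mathcal P_X$ iff it stays in the same part of $\mathcal P_Y$. This holds for both values of $X$, so such a flip also stays in $\Omega$. Since parts are connected, $\Omega$ is the union of a set $\mathcal A$ of parts of $\mathcal P_X$. Furthermore $\mathcal P_Y=\mathcal Q[\mathcal A;X]$, where $\mathcal Q\supseteq\mathcal A$ does not depend on $X$.

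Give $X$ the partition $\mathcal P_X[\mathcal A;Y]$, and give $Y$ the partition $\mathcal Q$. This reverses the covered edge $X\to Y$ in $G(v)$ for $v\in\Omega$, and changes nothing else. The result is acyclic, is equivalent to $G$, and disagrees with $H$ on one edge fewer. By (2) it has the same penalty as $G$. Induction gives $\pi(G)=\pi(H)$. ■

**Proof of Corollary 8** Plain BIC is consistent by Corollary 4. Conversely, consistency gives (2), by the preceding proof.

Every type $(q,m)$ with $q\ge1$ and $2\le m\le2^q$ occurs. To see this, make $m-1$ rows of highest Hamming weight into singleton parts and leave the other rows as one part.

For $i=1,2$ and $m>i$, put $e_i(q,m)=\phi(q+1,m+i)-\phi(q,m)$. This is $D(\mathcal P,\mathcal A)$ for $\mathcal P$ of type $(q,m)$ and $|\mathcal A|=i$. Subdivide a part outside $\mathcal A$ by a partition of type $(q',m')$ on new nodes, where $m'>i$. By (2) and symmetry,

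$$e_i(q,m)=e_i(q+q',m+m'-1)=e_i(q',m').$$

So $e_1$ and $e_2$ are constants. For $2\le m<2^q$,

$$\phi(q,m+1)+2e_1=\phi(q+2,m+3)=\phi(q,m)+e_1+e_2 .$$

Thus $\phi$ has constant slope in $m$. As $e_1$ is constant, $\phi(q,m)=c_0+c_1q+c_2m$ for $q\ge1$. Calibration at $q=1,2,3$ gives $c_0=c_1=0$ and $c_2=1$. Calibration also gives $\phi(0,1)=1$. ■

**Proof of Theorem 9** Put $q=n-1$.

*Part 1.* If $N<2^q$, some row of the table of $Z$ is unobserved. Move it to the other part with the same address. Both parts remain connected, and all $q$ parents remain relevant. The new LDAG has the same counts and the same likelihood, so the multiplexer is not the unique optimum.

*Part 2.* Consider the unlabeled DAG in which $Z$ has parents $A_1,\dots,A_s$, and each $X_j$ has parents $A_1,\dots,A_s,Z$. Its model contains the multiplexer model, because the $X_j$ are independent given $A$ and $Z$. Its penalty is $s+M+2M^2=q+2M^2$. The multiplexer has penalty $q+\phi(q,2M)$ and is optimal for some data set. Hence

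$$\phi(q,2M)\le2M^2.\tag{3}$$

We now fit a table of this type to fair coins. Code $Z$ as $\pm1$, and let $\sigma_w$ be the sum of its values over the samples in row $w$. Choose two parents. Form a positive part from the rows in which both equal 1, and a negative part from the rows in which both equal 0. Add each remaining row to the positive part if $\sigma_w>0$, and to the negative part otherwise. Each added row is adjacent to both initial sets, so both parts are connected.

Let $T$ be the sum of $\sigma_w$ over the positive part minus its sum over the negative part. With $\mu=N/2^q\ge1$ we have $E\sigma_w^2=\mu$ and $E\sigma_w^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $E|\sigma_w|\ge\sqrt\mu/2$, and so $ET\ge\sqrt{N2^q}/4$.

Changing one sample changes $T$ by at most 2. By the bounded differences inequality (McDiarmid, 1989), $T\ge\sqrt{N2^q}/8$ except with probability $\exp(-2^q/128)$. This is at most $e^{-16}$, because $q\ge11$.

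On the two parts, use the probabilities $e^{\pm uz}/(2\cosh u)$ with $u=T/N$. Since $\log\cosh u\le u^2/2$, the log-likelihood of $Z$ exceeds $-N\log2$ by at least $T^2/(2N)\ge2^q/128$. Without parents, the excess is at most $(\sum_w\sigma_w)^2/N$, whose mean is 1. By Markov's inequality, this is below $2^q/256$ with probability at least $7/8$.

Next refine the partition, which cannot lower the likelihood. Isolate one row, and split the rest of its part into at most $q$ connected components. Now all $q$ parents are relevant, and there are at most $q+2\le2M$ parts. Split off leaves of spanning trees of the parts until there are exactly $2M$.

With probability above $1/2$, this table improves the likelihood of the empty graph by at least $2^{n-9}$. So on some data set this happens while the empty graph is optimal. Then (3) gives $2M^2\lambda>2^{n-9}$, and $M<n$ completes the proof. ■

**Proof of Theorem 10** For a binary LDAG, every function that is constant on the parts of $\mathcal P_Y$ is a multilinear polynomial with monomials in $\Delta_Y$. Hence $|\mathcal P_Y|\le|\Delta_Y|$ and $\kappa/2\le\pi\le\kappa$. As $\Delta_Y$ is closed under subsets, the polynomial has degree at most $\log_2|\Delta_Y|$. It is determined by its values at the indicator vectors of the members of $\Delta_Y$.

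*The optimum is small and accurate.* We first count the maximum likelihood distributions that can arise from LDAGs with $\kappa=k$, setting the parameters of unobserved parts to zero.

Represent each $\Delta_Y$ as a rooted tree, joining each nonempty set to the set obtained by deleting its highest-indexed node. The $n$ trees have $k$ vertices in total. They are encoded by $2k$ parentheses and at most $k$ node names, which gives at most $(4n)^k$ choices. Each of the $k$ determining values is a fraction with denominator at most $N$. So there are at most $(4n(N+1)^2)^k$ such distributions $Q$.

Write $h^2(Q)=1-\sum_x\sqrt{P(x)Q(x)}$, and extend $L$ to the log-likelihoods of fixed distributions. Then $E\exp(\frac12(L(Q)-L(P)))\le e^{-Nh^2(Q)}$. Put $\ell=\log(8n(N+1)^2/\gamma)$. By Markov's inequality and a union bound, with probability at least $1-\sum_{k\ge1}(\gamma/2)^k\ge1-\gamma$, all these distributions satisfy

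$$L(Q)-L(P)<2k\ell-2Nh^2(Q).$$

On this event, let $H$ be optimal with fitted distribution $Q$. Put $e=\pi(H)-\pi(G)$. Since $L(G)\ge L(P)$,

$$2Nh^2(Q)+\lambda e<4\ell\,\pi(H).$$

If $e>0$, then $e\ge1/2$. The right side is then at most $4\ell(K+e)\le12K\ell e\le\lambda e$, which is impossible. So $\pi(H)\le\pi(G)\le K$, and $\kappa(H)\le2K$. Put $J=\log_2(2K)$. Using $\lambda\ge4\ell$, we also get

$$h^2(Q)<\frac{\lambda K}{2N}\le\frac{\tau^2\eta^{10J}}{32}.\tag{4}$$

*A wrong independence is wrong in many contexts.* A nonzero multilinear polynomial of degree at most $k$ is nonzero with $P$-probability at least $\eta^k$. To see this, write it as $xf+g$, where $x$ is its last variable in the order of $G$. By induction, $f\ne0$ with probability at least $\eta^{k-1}$. Given earlier values with $f\neq0$, at least one value of $x$ makes $xf+g$ nonzero.

Suppose that $G\preceq H$ fails, with witnesses $X,Y,S,v$ in a topological order of $H$. Let $Z$ be the head of the edge or edges that link $X,Y$ in $G(v)$. For a context $u$, let $u^0$ be $u$ with $X,Y$ reset to their values in $v$. Let $u^1$ and $u^2$ be $u^0$ with $X$ and $Y$ flipped, respectively. Let $\mathcal E$ consist of the contexts $u$ such that

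* $u^0,u^1$ lie in the same parts of $Y$ in $H$ as $v^0,v^1$, respectively, and
* $u^0,u^1,u^2$ lie in the same parts of $Z$ in $G$ as $v^0,v^1,v^2$, respectively.

The indicator of $\mathcal E$ is a product of five polynomials of degree at most $J$, and $v\in\mathcal E$. So $P(\mathcal E)\ge\eta^{5J}$.

For $u\in\mathcal E$, the graph $H(u^0)$ lacks $X\to Y$, while $X,Y$ are linked given $S$ in $G(u^0)$. Consider the two unnormalized $2\times2$ tables of $(X,Y)$ at $S=u[S]$, under $Q$ and under $P$. The first has determinant zero. The second has total mass $\omega=P(S=u[S])$ and determinant at least $\tau\omega^2$ in absolute value.

If the tables are at $\ell_1$ distance $\xi$, their determinants differ by at most $\xi(\omega+\xi)$. Hence $\xi\ge\tau\omega/2$. Summing over the distinct values $u[S]$ gives $\|P-Q\|_1\ge\tau\eta^{5J}/2$. As $\|P-Q\|_1^2\le8h^2(Q)$, this contradicts (4).

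Thus $G\preceq H$ and $\pi(H)\le\pi(G)$. By Theorem 3, $H$ is equivalent to $G$. ■

**Proof of Corollary 11** For fair coins, Theorem 10 applies with $K=n$, $\eta=1/2$ and $\tau=1$. For the multiplexer, $K=n-1+M(M+1)\le n^2$.

Code all nodes as $\pm1$, make the roots uniform, and put

$$P(Z=z\mid\text{roots})=\frac{1+z\psi}{2},\qquad \psi=\beta\sum_lA_l+\theta X_A,\qquad \beta=\frac1{4s},\quad\theta=\frac{\beta^2}{8}.$$

Since $|\psi|\le1/2$, we may take $\eta=1/4$. Fix $S$ and a context $v$ with address $j$. Let $\rho\ge1/M$ be the probability of $A=j$ given the values in $v$ of the roots in $S$.

The pairs $(Z,A_l)$ have conditional covariance at least $\beta-\theta$. The pair $(Z,X_j)$ has conditional covariance $\theta\rho$.

Every other linked pair consists of two roots $U,U'$ among $A_1,\dots,A_s,X_j$, and has $Z=z$ in the conditioning set. Write the mean of $\psi$, given $U,U'$ and the roots in $S$, as $c_0+c_1U+c_2U'+c_3UU'$. The conditional covariance is

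$$\frac{zc_3(1+zc_0)-c_1c_2}{(1+zc_0)^2},\qquad \tfrac12\le1+zc_0\le\tfrac32 .$$

For two address bits, $c_1,c_2\ge\beta-\theta$ and $|c_3|\le\theta$. So the numerator has absolute value at least $\beta^2/2$.

For $U=A_l$ and $U'=X_j$, we have $c_2=|c_3|=\theta\rho$ and $|c_1|\le1/4$. So the numerator has absolute value at least $\theta\rho/4$.

All these covariances are therefore at least $\theta/(9M)$ in absolute value. In the $0,1$ coding we may take $\tau=\theta/(36M)=\Omega(1/(n\log^2n))$. Theorem 10 now gives the claim. ■

## References

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *Proc. UAI*, pages 115–123, 1996.

E. Brenner and D. Sontag. SparsityBoost: A new scoring function for learning Bayesian network structure. In *Proc. UAI*, 2013.

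D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proc. UAI*, pages 87–98, 1995.

D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554, 2002.

E. Duarte and L. Solus. Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271, 2021.

R. J. Evans. Model selection and local geometry. *Annals of Statistics*, 48(6), 2020.

N. Friedman and M. Goldszmidt. Learning Bayesian networks with local structure. In *Learning in Graphical Models*. Springer, 1998.

C. Görgen, M. Leonelli, and O. Marigliano. The curved exponential family of a staged tree. *Electronic Journal of Statistics*, 16(1), 2022.

D. M. A. Haughton. On the choice of a model to fit data from an exponential family. *Annals of Statistics*, 16(1):342–355, 1988.

R. Hemmecke, S. Lindner, and M. Studený. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 53(9):1336–1349, 2012.

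A. Hyttinen, J. Pensar, J. Kontinen, and J. Corander. Structure learning for Bayesian networks over labeled DAGs. In *Proc. PGM*, PMLR 72, pages 133–144, 2018.

W. Lam. Causal razors. arXiv:2302.10331, 2023.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

J. Pensar, H. Nyman, T. Koski, and J. Corander. Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. *Data Mining and Knowledge Discovery*, 29(2):503–533, 2015.

J. Pensar, H. Nyman, and J. Corander. Structure learning of contextual Markov networks using marginal pseudo-likelihood. arXiv:2103.15540, 2021.

J. Ramsey, J. Zhang, and P. Spirtes. Adjacency-faithfulness and conservative causal inference. In *Proc. UAI*, pages 401–408, 2006.
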